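# A shorter proof for online multiclass prediction on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fakcharoenphol and Kijsirikul proved that the 1-nearest neighbor algorithm makes at most $2k+k\log_2(n/k)+1$ mistakes on an $n$-node path with $k$ cut edges, for any set of labels. We prove this in two paragraphs by splitting the rounds at a single distance threshold. Another value of the threshold lowers $2k$ to $k$ and gives the exact worst-case number of mistakes.

*Key words:* Online learning, prediction on graphs, nearest neighbor

## 1. Introduction

In online prediction on a graph, a learner is shown a connected $n$-node graph $G=(V,E)$ whose nodes carry hidden labels $\mathbf u:V\to L$. In round $t$, an adversary names a node $q_t$, the learner guesses its label, and $\mathbf u(q_t)$ is revealed. A wrong guess is a *mistake*. An edge is a *cut edge* if its ends have different labels, and one wants to bound the number of mistakes in terms of the number $\Phi_G(\mathbf u)$ of cut edges. Throughout, $\log$ means $\log_2$.

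Herbster, Lever, and Pontil [10] arrange the nodes of $G$ along a path, the *spine*, and run the 1-nearest neighbor (1-NN) algorithm on it. For two labels they obtain the bound

$$2\Phi_G(\mathbf u)\max\left[0,\log\frac{n-1}{2\Phi_G(\mathbf u)}\right]+\frac{2\Phi_G(\mathbf u)}{\ln 2}+1 .$$

Their analysis constructs a prior on labelings under which the Halving algorithm predicts as 1-NN does.

Fakcharoenphol and Kijsirikul [8] gave a combinatorial analysis that applies to any label set. Their main theorem [8, Theorem 2] is the bound $2k+k\log(n/k)+1$ for a path with $k$ cut edges. The hard part is to get $n/k$ inside the logarithm while keeping the leading coefficient $k$. For this they treat the first mistake in each constant-label component separately, and they build disjoint intervals around the cut edges by a case analysis. They then follow a shrinking set of candidates in each interval and add up the results by concavity.

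We show that none of these steps is needed. In at most $k+1$ rounds is the query at distance $n/k$ or more from all earlier queries, because the path has no room for more such queries. Once these rounds are set aside, the halving at every cut edge starts below the same value $n/k$. The path therefore never has to be divided among the cut edges.

Section 2 contains this proof (Theorem 1). It then shows that the argument loses nothing: with the best threshold, the bound is attained for every $n$ and $k$ (Theorem 2).

### 1.1. Other related work

Both ingredients of our proof are known. Charging mistakes to cut edges and showing that a distance halves with each charge is the approach of [8]. Its precursor [7] counts all the query-to-source routes that cross an edge, as we do, and derives an $O(k\log n)$ bound from the routing results of [2, 4]. The observation that points with long greedy connections are far from each other, and hence few, is standard for online Steiner trees; see Alon and Azar [1]. Our contribution is to combine the two at one threshold, which to our knowledge has not been done for this problem.

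A trade-off of a similar shape, between a covering number and a term proportional to the cut size, appears in Herbster's bound for a Perceptron-based algorithm [9]. Dasgupta and So [6] use covering arguments to study 1-NN against smoothed adversaries. Cesa-Bianchi, Gentile, Vitale, and Zappella [3] analyze 1-NN on weighted paths, stating their bound up to constant factors.

For two labels, Daga and Ramu [5] recently determined the optimal mistake bound on a path with at most $k$ cut edges, when $k$ is even and when $k$ is odd with both end labels fixed. They use a potential function and a learner designed for the purpose. Our results concern 1-NN and arbitrary label sets.

## 2. The 1-NN algorithm on paths

Identify the nodes of the path, in order, with the points $1,\dots,n$ of the real line. We assume that there are at most $k$ cut edges, where $1\le k\le n-1$. (If there is no cut edge, 1-NN can err only in the first round.)

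The first prediction of 1-NN is arbitrary. In round $t\ge2$ it chooses a *source* $s_t\in\{q_1,\dots,q_{t-1}\}$ nearest to $q_t$ and predicts $\mathbf u(s_t)$. Ties may be broken in any way, and queries may repeat. Put $d_t=|q_t-s_t|$ for $t\ge 2$, and $d_1=\infty$. By the choice of the source,

$$|q_t-v|\ge d_t\quad\text{for every node $v$ queried before round $t$.}\tag{1}$$

We begin with the theorem of [8], leaving the threshold free.

**Theorem 1.** *For every real $r\ge1$, the number of mistakes of the 1-NN algorithm is at most*

$$1+\frac{n-1}{r}+k\lceil\log r\rceil .$$

*In particular, taking $r=n/k$, it is at most $2k+k\log(n/k)+1$.*

**Proof:** Call round $t$ *long* if $d_t\ge r$, and *short* otherwise. By (1), the queries of the long rounds are pairwise at least $r$ apart. They lie in $[1,n]$, so there are at most $1+(n-1)/r$ long rounds.

If a short round $t$ is a mistake, then a cut edge lies between $q_t$ and $s_t$. It thus suffices to show that any given edge lies between query and source in at most $\lceil\log r\rceil$ short rounds. Let $x$ be the midpoint of the edge, and let $t<t'$ be two such rounds. The open interval $(q_{t'}-d_{t'},\,q_{t'}+d_{t'})$ contains $x$, and by (1) it contains neither $q_t$ nor $s_t$. These two nodes are on opposite sides of $x$, so the interval lies between them, and

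$$2d_{t'}\le d_t .$$

The distances in these rounds therefore start below $r$, at least halve each time, and never drop below $1$. Hence there are at most $\lceil\log r\rceil$ such rounds. ∎

This completes the proof of the main theorem of [8]. Taking $r$ to be a power of two avoids the loss from rounding and gives the best possible bound. To state it, let

$$j=\left\lfloor\log\frac{n-1}{k}\right\rfloor,\qquad B(n,k)=1+\left\lfloor\frac{n-1}{2^j}\right\rfloor+kj .$$

**Theorem 2.** *The number of mistakes of the 1-NN algorithm is at most*

$$B(n,k)\le k+k\log\frac{n-1}{k}+1 .$$

*If $|L|\ge2$, an adversary using exactly $k$ cut edges can force 1-NN to make $B(n,k)$ mistakes. If $|L|\ge3$, it can force any deterministic algorithm to make that many.*

**Proof:** The number of mistakes is an integer, so Theorem 1 with $r=2^j$ bounds it by $B(n,k)$. Let $y=(n-1)/(k2^j)\in[1,2)$. The concave function $1+\log y$ agrees with $y$ at $1$ and $2$, so $y\le1+\log y$. Hence

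$$B(n,k)\le 1+k(y+j)\le1+k(1+\log y+j)=1+k+k\log\frac{n-1}{k}.$$

For the lower bounds we run the usual binary search adversary $k$ times. Let $a=\lfloor(n-1)/2^j\rfloor-k$, so that $0\le a<k$. Choose nodes $1=p_0<p_1<\dots<p_k$ such that $a$ of the gaps $[p_{i-1},p_i]$ have length $2^{j+1}$ and the others have length $2^j$. They fit on the path because $p_k=1+(k+a)2^j\le n$.

The adversary first queries $p_0,\dots,p_k$ in order. It gives $p_i$ a label different from the prediction and, for $i\ge1$, different from $\mathbf u(p_{i-1})$. Three labels always suffice for this. Against 1-NN two suffice, since its prediction at $p_i$ is $\mathbf u(p_{i-1})$. This forces $k+1$ mistakes.

The adversary then treats the gaps one at a time. While the current interval has length greater than $1$, it queries the midpoint. The two ends have different labels, and it answers with one of these that differs from the prediction. It continues in the half whose ends have different labels. A gap of length $2^h$ thus yields $h$ mistakes and shrinks to a single edge.

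In each gap $[p_{i-1},p_i]$, give the nodes on the left of this edge the label of $p_{i-1}$, and those on the right the label of $p_i$. Give the nodes beyond $p_k$ the label of $p_k$. This labeling agrees with all the answers and has exactly $k$ cut edges. The number of mistakes is $(k+1)+kj+a=B(n,k)$. ∎

Finally, consider a connected graph $G$ with $\Phi_G(\mathbf u)\ge1$. The spine of [10] lists the nodes in the order in which a depth-first walk first visits them. If two consecutive nodes of the spine have different labels, the walk crosses a cut edge of $G$ between their first visits. The walk uses each edge at most twice, so the spine has at most $2\Phi_G(\mathbf u)$ cut edges.

If $2\Phi_G(\mathbf u)\le n-1$, we apply Theorem 2 with $k=2\Phi_G(\mathbf u)$. Otherwise we use the trivial bound of $n$ mistakes. In both cases the algorithm of [10] makes at most

$$2\Phi_G(\mathbf u)\max\left[0,\log\frac{n-1}{2\Phi_G(\mathbf u)}\right]+2\Phi_G(\mathbf u)+1$$

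mistakes, for any label set. The coefficient of the second term is $2$, compared with $4$ in [8] and $2/\ln2\approx2.89$ in [10].

## References

[1] Noga Alon and Yossi Azar. On-line Steiner trees in the Euclidean plane. *Discrete & Computational Geometry*, 10:113–121, 1993.

[2] Baruch Awerbuch and Yossi Azar. Competitive multicast routing. *Wireless Networks*, 1(1):107–114, 1995.

[3] Nicolò Cesa-Bianchi, Claudio Gentile, Fabio Vitale, and Giovanni Zappella. Random spanning trees and the prediction of weighted graphs. arXiv:1212.5637, 2012.

[4] Parinya Chalermsook and Jittat Fakcharoenphol. Simple distributed algorithms for approximating minimum Steiner trees. In *Proceedings of COCOON'05*, pages 380–389, 2005.

[5] Miit Daga and Swarna Priya Ramu. How many mistakes does it take to learn an interval? Exact Littlestone dimensions of intervals and their unions. arXiv:2611.28727, 2026.

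[6] Sanjoy Dasgupta and Geelon So. Online nearest neighbor classification. arXiv:2307.01170, 2023.

[7] Jittat Fakcharoenphol and Boonserm Kijsirikul. Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv:0809.2075, 2008.

[8] Jittat Fakcharoenphol and Boonserm Kijsirikul. Short proofs for online multiclass prediction on graphs. *Information Processing Letters*, 110:309–311, 2010.

[9] Mark Herbster. Exploiting cluster-structure to predict the labeling of a graph. In *Proceedings of ALT'08*, pages 54–69, 2008.

[10] Mark Herbster, Guy Lever, and Massimiliano Pontil. Online prediction on large diameter graphs. In *Advances in Neural Information Processing Systems 21 (NIPS'08)*, 2008.
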